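# Sampling Bias Stops Genetic Drift in the Node Histogram EDA and Makes Large Populations Fail on Permutation OneMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of Distribution Algorithms (EDAs) suffer from genetic drift. For bit strings, Doerr and Zheng showed that a neutral frequency leaves the middle range after $\Theta(\mu/\rho^2)$ iterations, where $\mu$ out of $\lambda$ samples are selected and $\rho$ is the learning rate. The standard remedy is a larger population. This paper shows that both the law and the remedy can break down for permutations.

We study the node histogram EDA that fills the $n$ positions in random order and uses the PBIL update, without margins or elitism. We prove that its sampler pulls nearly uniform models towards the uniform one at a rate of about $(\ln n)/n$. On a constant function, this causes a phase transition. Let $\delta$ be a small constant, $1/\rho$ polynomial, and $\mu/\rho\ge n\ln n$. The expected time until some frequency leaves the range $(1\pm\delta)/n$ is polynomial if $\mu/\rho=O(n^2)$, and it is $n^{\Theta(\mu/(\rho n^2))}$ if $\mu/\rho=\omega(n^2)$.

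The same bias prevents optimization. Consider the permutation version of OneMax, with $2\le\lambda/\mu=O(1)$ and either $\mu\ge n^{11}$ or $\mu/\rho\ge n^{18}$. With probability $1-e^{-\Omega(n)}$, the sum of the $n$ correct frequencies stagnates at $\Theta((n/\ln n)^{2/3})$, and none of the first $e^{\Omega(n)}$ samples has even $n/\ln n$ correct positions.

## 1 Introduction

An Estimation of Distribution Algorithm (EDA) maintains a probabilistic model of the search space. In each iteration, it samples search points from the model, selects the better ones, and moves the model towards them.

Since the sample is finite, the model also moves when the fitness gives no reason for it. This effect is known as *genetic drift*. In the classic univariate EDAs, a value is sampled with exactly the probability stored in the model. A neutral frequency is therefore a martingale, and the quantitative theory of genetic drift rests on this fact.

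EDAs for permutations usually lack this property. They store a frequency for each assignment of a value to a position, but they must avoid values that are already used. The node histogram model of Tsutsui [8] and the MAX-MIN Ant System for quadratic assignment [9] do this by filling the positions in random order and renormalizing over the unused values. This paper determines what that renormalization does to genetic drift and to optimization.

The **previous works** closest to ours are the following. Shapiro [3] showed that PBIL needs an exponentially small learning rate on the needle problem. Friedrich, Kötzing, and Krejca [2] showed that balanced EDAs cannot keep a neutral frequency near its initial value. Doerr and Zheng [1] proved the sharp drift time $\Theta(\mu/\rho^2)$ and an exponential tail bound, and they recommended populations large enough to suppress drift. Their bound has been extended to general univariate EDAs [4] and to independent multi-valued variables [5], and it underlies a restart scheme [6]. Doerr and Krejca [7] proved that an EDA with an artificial pull towards $1/2$ can fail on OneMax.

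For permutations, Merkle and Middendorf [10] studied the bias of sequential construction in a deterministic model of ant colony optimization; see also [11]. Santucci and Ceberio [12] compared samplers for doubly stochastic models. Runtime guarantees for related tour-building algorithms use elitism [13] or a selection pressure that grows with $n$ [14]. We know of no earlier bound on the drift time of the node histogram model, and of no superpolynomial runtime bound caused by its sampler.

**Our results:** We analyze this sampler with the PBIL update, without margins or elitism.

First, we determine the bias near the uniform model (Lemma 3). To first order, sampling multiplies the deviation of each frequency from $1/n$ by $1-(\ln n)/n$.

Second, we bound the drift time on a constant function from both sides (Theorems 4 and 6). For a small enough constant $\delta$, the time to leave the range $(1\pm\delta)/n$ changes from polynomial to superpolynomial at $\mu/\rho=\Theta(n^2)$, provided that $1/\rho$ is polynomial and $\mu/\rho\ge n\ln n$. As a consequence, a population of size $O(n^3)$ suffices to find a needle among the $n!$ permutations (Corollary 5).

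Third, we consider the function Ham, which counts the correctly assigned positions. Simple evolutionary algorithms optimize it in polynomial time [15]. We prove that the EDA needs exponential time when $2\le\lambda/\mu=O(1)$ and $\mu$ or $\mu/\rho$ exceeds a fixed polynomial (Theorem 10). We also determine the level at which it stagnates. Thus the algorithm fails on the most basic benchmark in the regime that the theory for bit strings recommends.

Sections 2 and 3 describe the algorithm and the notation. Section 4 analyzes the sampler. Sections 5 and 6 bound the drift time from below and above. Section 7 treats Ham, and Section 8 discusses the results and their limits.

## 2 The Node Histogram EDA

We maximize a function $f$ on the permutations of $[n]=\{1,\dots,n\}$. The matrix $M_\sigma$ of a permutation has entry $1$ at $(i,j)$ if $\sigma(i)=j$, and $0$ otherwise. Rows correspond to positions and columns to values. The model is a doubly stochastic matrix $P$, whose entries we call frequencies.

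**Sampling from $P$.** For $r=n,n-1,\dots,1$, perform *step $r$*:

1. Choose $i_r$ uniformly from the set $Q_r$ of the $r$ unfilled positions.
2. Choose $j_r$ from the set $R_r$ of the $r$ unused values, taking $j$ with probability $P_{i_rj}/\sum_{k\in R_r}P_{i_rk}$. If the denominator is zero, choose uniformly.
3. Set $\sigma(i_r)=j_r$.

**The algorithm.** All entries of $P_0$ equal $1/n$. Given $P_t$, sample $\lambda$ permutations independently and select the $\mu$ best ones, $\sigma_1,\dots,\sigma_\mu$. Ties are broken by independent uniform keys attached to the samples. With a learning rate $\rho\in(0,1]$, put
$$P_{t+1}=(1-\rho)P_t+\frac\rho\mu\sum_{a=1}^\mu M_{\sigma_a}.$$
The case $\rho=1$ corresponds to the UMDA, and the case $\mu=1$ to an ant system with iteration-best update.

## 3 Notation and Tools

We write $\|B\|$ for the largest absolute entry of a matrix or vector, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $\|Y\|_2=(E Y^2)^{1/2}$ for a random variable. The symbol $\operatorname{avg}$ denotes an arithmetic mean. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that in Section 7 they may depend on the bound on $\lambda/\mu$. Throughout, $n$ is sufficiently large.

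The *history* of a sample is the sequence $(i_r,j_r)_r$. We put $q_{ij}(P)=\Pr[\sigma(i)=j]$. The time at which the model leaves the middle range is
$$T_\delta=\min\{t:\ |n(P_t)_{ij}-1|>\delta\text{ for some }i,j\}.$$

We use three standard inequalities.

- **Bounded differences** [16]. If $F$ depends on $\lambda$ independent variables, and changing one of them changes $F$ by at most $d$, then $Ee^{s(F-EF)}\le e^{s^2\lambda d^2/8}$ for all $s$.
- **Rosenthal's inequality** [17]. Martingale differences $D_r$ satisfy $E(\sum D_r)^4\le C\,E(\sum E[D_r^2\mid\text{past}])^2+C\sum ED_r^4$.
- **Paley–Zygmund.** If $Y\ge0$, then $\Pr[Y\ge EY/2]\ge(EY)^2/(4EY^2)$.

## 4 The Bias of the Sampler

When $r$ values are left, a large frequency increases its own normalizing sum by a relative amount of order $1/r$. Averaging over $r$ gives the rate $(\ln n)/n$. To prove this, we must show that the unused rows and columns are close enough to uniformly random subsets. We use the following recursion three times.

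**Lemma 1.** *Let $A\ge0$, $z_N=0$, and $z_{m-1}\le(1+\frac1{2m})z_m+A/m^2$ for $2\le m\le N$. Then $z_m\le2A/m$ for all $m\in[N]$.*

*Proof.* If $z_m\le 2A/m$, then $z_{m-1}\le2A(m+1)/m^2\le2A/(m-1)$. ∎

Run the sampler on an $N\times N$ matrix of weights $1+\varepsilon_{lk}$, and consider the moment when $m$ rows are left. For a matrix $B$, let
$$B_{l\bullet}=\operatorname*{avg}_{k\in R_m}B_{lk},\qquad B_{\bullet k}=\operatorname*{avg}_{l\in Q_m}B_{lk},\qquad B_{\bullet\bullet}=\operatorname*{avg}_{l\in Q_m}B_{l\bullet}.$$
A superscript $0$ denotes the same averages at the start, when $m=N$. Averages over $l$ and $k$ always range over $Q_m$ and $R_m$. Put
$$X_m(B)=\operatorname*{avg}_l\,(B_{l\bullet}-B^0_{l\bullet})^2,\qquad Y_m(B)=\operatorname*{avg}_k\,(B_{\bullet k}-B^0_{\bullet k})^2 .$$

**Lemma 2.** *Let $\delta$ be at most a sufficiently small constant. Assume that all entries, row sums, and column sums of $\varepsilon$ have absolute value at most $\delta$. Then for every fixed $B$ with $\|B\|\le1$ and every $m\in[N]$:*

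*(a) $E[X_m(B)+Y_m(B)]\le C/m$.*

*(b) $|EB_{\bullet\bullet}-B^0_{\bullet\bullet}|\le C\delta/m$.*

*Proof.* Write $d_l=\varepsilon_{l\bullet}$. Step $m$ removes the pair $(l,k)$ with probability $(1+g_{lk})/m^2$, where
$$g_{lk}=\frac{\varepsilon_{lk}-d_l}{1+d_l}=\varepsilon_{lk}-d_l(1+\varepsilon_{lk})+O(d_l^2).$$
We have $|g_{lk}|\le3\delta$ and $g_{l\bullet}=0$. The removed row $l^*$ is uniform. The removed column $k^*$ equals $k$ with probability $(1+\psi_k)/m$, where
$$\psi_k=g_{\bullet k}=\varepsilon_{\bullet k}-\operatorname*{avg}_l d_l(1+\varepsilon_{lk})+O(\operatorname*{avg}_l d_l^2).\tag{1}$$

(a) Let $z_m$ be the supremum of $E[X_m(B)+Y_m(B)]$ over $\|B\|\le1$. The initial row and column averages of $\varepsilon$ are at most $\delta/N$ in absolute value. Hence
$$E\operatorname*{avg}_l d_l^2+E\operatorname*{avg}_k\psi_k^2\le C\delta^2(z_m+N^{-2}).\tag{2}$$

Let $m\ge2$ and $u_l=B_{l\bullet}-B^0_{l\bullet}$. Removing column $k^*$ adds $(B_{l\bullet}-B_{lk^*})/(m-1)$ to $u_l$. Removing row $l^*$ as well gives
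$$X_{m-1}=X_m+\frac{2}{m-1}\operatorname*{avg}_l u_l(B_{l\bullet}-B_{lk^*})+\frac{X_m-u_{l^*}^2}{m-1}+O(m^{-2}).$$
Given the past, the third term has mean zero. The mean of the second is at most $\frac4m(X_m\operatorname{avg}_k\psi_k^2)^{1/2}$.

Similarly, with $v_k=B_{\bullet k}-B^0_{\bullet k}$,
$$Y_{m-1}=Y_m+\frac{2}{m-1}\operatorname*{avg}_k v_k(B_{\bullet k}-B_{l^*k})+\frac{Y_m-v_{k^*}^2}{m-1}+O(m^{-2}).$$
Here the second term has mean zero, and the third has mean at most $6\delta Y_m/m$.

By Cauchy–Schwarz, (2), and $z_m\le8$, we get $z_{m-1}\le(1+C\delta/m)z_m+C/m^2$. Lemma 1 proves (a). In particular, the left side of (2) is $O(\delta^2/m)$.

(b) Let $z'_m$ be the supremum of $|EB_{\bullet\bullet}-B^0_{\bullet\bullet}|$ over $\|B\|\le1$. Step $m\ge2$ changes $B_{\bullet\bullet}$ by
$$\frac{m(2B_{\bullet\bullet}-B_{l^*\bullet}-B_{\bullet k^*})+B_{l^*k^*}-B_{\bullet\bullet}}{(m-1)^2}.$$
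This has mean zero for a uniform pair. Its actual conditional mean is therefore
$$-\frac{m}{(m-1)^2}\operatorname*{avg}_k\psi_kB_{\bullet k}+O(\delta/m^2).$$

We estimate $E\operatorname{avg}_k\psi_kB_{\bullet k}$. By (a), (2), and Cauchy–Schwarz, replacing $B_{\bullet k}$ by $B^0_{\bullet k}$ costs $O(\delta/m)$. Put $B'_{lk}=B^0_{\bullet k}(1+\varepsilon_{lk})$. By (1), what remains is
$$E\operatorname*{avg}_kB^0_{\bullet k}\varepsilon_{\bullet k}-E\operatorname*{avg}_l d_lB'_{l\bullet}+O(\delta^2/m).$$
Replacing $B'_{l\bullet}$ by $(B')^0_{l\bullet}$ again costs $O(\delta/m)$. Thus
$$E\operatorname*{avg}_k\psi_kB_{\bullet k}=EB''_{\bullet\bullet}+O(\delta/m),\qquad B''_{lk}=\big(B^0_{\bullet k}-(B')^0_{l\bullet}\big)\varepsilon_{lk}.$$
The matrix $B''$ is deterministic, $\|B''\|\le3\delta$, and $(B'')^0_{\bullet\bullet}=O(\delta/N)$. It follows that $z'_{m-1}\le(1+12\delta/m)z'_m+C\delta/m^2$. Lemma 1 proves (b). ∎

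We can now determine the bias.

**Lemma 3.** *There is a constant $\delta_0\in(0,\frac13]$ with the following property. If $P_{ij}=(1+\varepsilon_{ij})/n$ is doubly stochastic and $\|\varepsilon\|\le\delta\le\delta_0$, then for all $i,j$,*
$$nq_{ij}(P)-1=\Big(1-\frac{\ln n}{n}\Big)\varepsilon_{ij}+O\Big(\frac{\delta^2\ln n+\delta}{n}\Big).$$

*Proof.* Delete row $i$ and column $j$, and put $N=n-1$. Lemma 2 applies to the reduced matrix. All expectations below refer to the sampler on this matrix.

In the original sampler, position $i$ is filled in step $m+1$ with probability $1/n$. Condition on this event. Consider an earlier step in which $j$ and $s$ other values are unused and row $l$ is filled. The probability of choosing a given $k\ne j$ equals the corresponding probability in the reduced sampler times
$$\frac{s(1+d_l)}{s(1+d_l)+1+\varepsilon_{lj}}=\frac{s}{s+1}(1+\xi_s),\qquad \xi_s=\frac{d_l-\varepsilon_{lj}}{s+1+sd_l+\varepsilon_{lj}}.$$
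The factors $s/(s+1)$ for $s=m+1,\dots,N$ multiply to $(m+1)/n$. Define
$$H_m=\prod_{s=m+1}^N(1+\xi_s),\qquad y_m=\frac{\varepsilon_{ij}+\sum_{k\in R_m}\varepsilon_{ik}}{m+1}.$$
We obtain the exact formula
$$nq_{ij}=\frac{1+\varepsilon_{ij}}{n}\sum_{m=0}^{N}E\frac{H_m}{1+y_m}.\tag{3}$$

We have $|\xi_s|\le3\delta/s$ and
$$(s+1)\xi_s=d_l(1+\varepsilon_{lj})-\varepsilon_{lj}+O(d_l^2+\delta^2/s).$$
The conditional mean $\bar\xi_s$ of $\xi_s$ is its average over $l\in Q_s$. Apply Lemma 2 to the matrices with entries $\varepsilon_{lk}(1+\varepsilon_{lj})$ and $\varepsilon_{lj}$. Both have entries $O(\delta)$ and initial average $O(\delta/n)$. Together with (2), this gives
$$\|\bar\xi_s\|_2\le\frac{C\delta}{s^{3/2}},\qquad |E\xi_s|\le C\Big(\frac{\delta^2}{s^2}+\frac{\delta}{sn}\Big).\tag{4}$$

Let $z''_m=E(H_m-1)^2$. Since $H_{m-1}=H_m(1+\xi_m)$, for $m\ge1$ we have
$$\begin{aligned}z''_{m-1}&=z''_m+2E\big[(H_m-1)^2\bar\xi_m+(H_m-1)\bar\xi_m\big]+E[H_m^2\xi_m^2]\\&\le\Big(1+\frac1{2m}\Big)z''_m+\frac{C\delta^2}{m^2}.\end{aligned}$$
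Here we used $2|(H_m-1)\bar\xi_m|\le(H_m-1)^2/(4m)+4m\bar\xi_m^2$ and that $\delta$ is small. Lemma 1, with one more step for $m=0$, yields $z''_m\le C\delta^2/(m+1)$.

Next, $EH_{m-1}-EH_m=E\xi_m+E[(H_m-1)\bar\xi_m]$. Summing and using (4), we get
$$EH_m=1+O\Big(\frac{\delta^2}{m+1}+\frac\delta n\ln\frac{en}{m+1}\Big).$$
Lemma 2, applied to the matrix with entries $\varepsilon_{ik}$ in every row, gives
$$Ey_m^2\le\frac{C\delta^2}{m+1},\qquad Ey_m=\frac{\varepsilon_{ij}}{m+1}+O\Big(\frac{\delta^2}{m+1}+\frac\delta n\Big).$$
Finally, $H_m/(1+y_m)=H_m-y_m+O(y_m^2+|H_m-1||y_m|)$. Hence the sum in (3) equals $n-\varepsilon_{ij}\ln n+O(\delta^2\ln n+\delta)$, which proves the lemma. ∎

From now on, we take $\delta_0$ so small that, for large $n$, the error term in Lemma 3 is at most $\delta(\ln n)/(2n)$ in absolute value.

## 5 Lower Bounds on the Time to Leave the Middle Range

Let $f$ be constant, so that the selected permutations are $\mu$ independent samples. Fix an entry $(i,j)$, and put
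$$\varepsilon_t=n(P_t)_{ij}-1,\qquad \kappa=\frac{\rho\ln n}{n},\qquad v=\frac{\rho^2n}{\mu},\qquad \gamma=\frac{\mu}{\rho n^2}.$$
Note that $\kappa/v=\gamma\ln n$. For $t<T_\delta$, Lemma 3 gives
$$\varepsilon_{t+1}=(1-\kappa)\varepsilon_t+\kappa e_t+Z_{t+1},\qquad |e_t|\le\delta/2.\tag{5}$$
Given the past, $Z_{t+1}$ is distributed as $\frac{\rho n}{\mu}(\operatorname{Bin}(\mu,q)-\mu q)$ for some $q\in[\frac1{2n},\frac2n]$. For $t\ge T_\delta$, we let $Z_{t+1}$ be an independent variable of this form with $q=1/n$.

For $|y|\le1$ we have $1+y+y^2/3\le e^y\le1+y+y^2$. Applying this to each of the $\mu$ trials yields
$$e^{cs^2v}\le E[e^{sZ_{t+1}}\mid\text{past}]\le e^{2s^2v}\qquad\text{for }|s|\le\frac{\mu}{\rho n}.\tag{6}$$

The next bound has the form of the martingale tail bounds in [1, 5]. The difference is that fluctuations accumulate for at most $n/(\rho\ln n)$ iterations.

**Theorem 4.** *Let $f$ be constant and $0<\delta\le\delta_0$. For $T\in\mathbb N$, put $T^*=\min\{T+\frac1\rho,\frac{n}{\rho\ln n}\}$. Then*
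$$\Pr[T_\delta\le T]\le2Tn^2\exp\Big(-\frac{\delta^2\mu}{32\rho^2nT^*}\Big)\le2T\,n^{2-\delta^2\gamma/32}.$$

*Proof.* Suppose that $T_\delta=t\le T$ and that our entry leaves the range at this time. When (5) is unrolled, the terms $\kappa e_u$ contribute at most $\delta/2$. Hence
$$\Big|\sum_{u=1}^t(1-\kappa)^{t-u}Z_u\Big|>\delta/2 .$$
The squared weights sum to at most $\min\{T,1/\kappa\}\le T^*$. By (6) and Markov's inequality, this event has probability at most $2\exp(2s^2vT^*-s\delta/2)$.

Take $s=\delta/(8vT^*)$, which is allowed in (6) because $T^*\ge1/\rho$. A union bound over $t$ and the $n^2$ entries finishes the proof. ∎

A polynomial population thus survives a plateau of any size.

**Corollary 5.** *Let $f$ equal $1$ at one permutation and $0$ elsewhere. If $\mu/\rho\ge Cn^3$ for a sufficiently large constant $C$, then with probability at least $1-2^{-n}$ the optimum is sampled within $T=\lceil3^nn!/\lambda\rceil$ iterations.*

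*Proof.* Until the optimum is sampled, the run coincides with a run on a constant function. Before time $T_{\delta_0}$, each sample is optimal with probability at least $(\frac{1-\delta_0}{1+\delta_0})^n/n!\ge2^{-n}/n!$. The failure probability is therefore at most $\exp(-1.5^n)+\Pr[T_{\delta_0}\le T]$. Apply Theorem 4 with $\gamma\ge Cn$. ∎

The random order of the positions is essential for Theorem 4. With a fixed order, the first row is sampled without bias, and its entries are martingales as in [1, 5].

## 6 Upper Bounds on the Time to Leave the Middle Range

The exponent in Theorem 4 has the right order of magnitude.

**Theorem 6.** *There is a constant $C$ such that, for constant $f$, $0<\delta\le\delta_0$, and $\mu/\rho\ge Cn/\delta^2$,*
$$E[T_\delta]\le C\min\Big\{\frac{\delta^2\mu}{\rho^2n},\frac{n}{\rho\ln n}\Big\}\,n^{C\delta^2\gamma}.$$

*Proof.* Let $\ell=\lfloor\min\{\delta^2/v,1/\kappa\}\rfloor\ge1$, and divide the run into phases of $\ell$ iterations. Condition on the past at the start of a phase, and let $S$ be the sum of the $Z_t$ in this phase. If the model is in the middle range up to the end of the phase, then (5) implies
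$$S\le2\delta+\tfrac32\ell\kappa\delta<4\delta .$$

Take $s=K\delta/(v\ell)$ with a large constant $K$. Since $\ell$ is at least half of the minimum defining it,
$$1\le\frac{\delta^2}{v\ell}\le2\max\{1,\delta^2\gamma\ln n\}.$$
In particular, $s\delta\ge K$. Also $2s\le\mu/(\rho n)$ if $C$ and $n$ are large in terms of $K$. By (6), for large $K$,
$$\tfrac12Ee^{sS}\ge\tfrac12e^{cKs\delta}\ge e^{4s\delta},\qquad Ee^{2sS}\le e^{8s^2v\ell}.$$
The Paley–Zygmund inequality now gives
$$\Pr[S\ge4\delta]\ge\tfrac14e^{-8K^2\delta^2/(v\ell)}\ge\tfrac14e^{-16K^2}n^{-16K^2\delta^2\gamma}.$$
Every phase that starts before $T_\delta$ ends the process with at least this probability. The claim follows. ∎

Let $\delta\le\delta_0$ be constant, $1/\rho$ polynomial, and $\mu/\rho\ge n\ln n$. Theorems 4 and 6 show that $E[T_\delta]$ is polynomial if $\gamma=O(1)$, and that $E[T_\delta]=n^{\Theta(\gamma)}$ if $\gamma\to\infty$.

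## 7 From Neutral to Preferred Assignments: Stagnation on Ham

The function Ham counts the positions at which $\sigma$ agrees with a target permutation. By relabeling the values, we may take the identity as the target. Then $f(\sigma)=\operatorname{tr}M_\sigma$ is the number of fixed points.

In this section, $2\mu\le\lambda\le\Lambda\mu$ for a constant $\Lambda$. Put
$$x^*=(n/\ln n)^{2/3},\qquad x_{\max}=n^{2/3}/\sqrt{\ln n},$$
so that $x^*=o(x_{\max})$. All estimates are uniform in $x\in[1,x_{\max}]$.

We first study symmetric models, where selection gains $\Theta(\sqrt x)$ fixed points and sampling loses about $x^2\ln(n/x)/n$. We then show that deviations from symmetry shrink, so that the algorithm cannot bypass the point at which gain and loss balance.

### 7.1 Symmetric Models

Let $P^{(x)}$ have diagonal entries $p=x/(n-1+x)$ and off-diagonal entries $b=1/(n-1+x)$. If the value $i_r$ is unused in step $r$, it is chosen with probability
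$$\varphi_r=\frac{x}{x+r-1}.$$

For a history, write $M=M_\sigma$, and let $M^\circ$ be $M$ with its diagonal set to zero. Let $W$ be the matrix whose row $i_r$ is the distribution from which $j_r$ is drawn under $P^{(x)}$. Define
$$U=\sum_iM_{ii}W_{ii},\qquad V=\langle M^\circ,W\rangle,\qquad K_j=\sum_iW_{ij}.$$

**Lemma 7.** *Sample from $P^{(x)}$ with $x\ge1$, and condition on the order of the positions. Give the event "$j\in R_r$" the weight $(r+x)/n$. For $j\ne i_r$, give the event "$j_r=j$" the weight $(r+x)/(rn)$. Each such event has probability at most its weight. Two such events for different values hold together with probability at most twice the product of their weights.*

*Proof.* In step $s$, each unused value is chosen with probability at least $1/(s+x-1)$. Each value other than $i_s$ is chosen with probability at most $1/s$.

Thus $h$ given unused values all survive step $s$ with probability at most $(1-\frac1{s+x-1})^h$. Moreover,
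$$\prod_{s=r+1}^n\Big(1-\frac1{s+x-1}\Big)=\frac{r+x-1}{n+x-1}\le\frac{r+x}{n}.$$
In a step $s$ with a prescribed choice, we use the bound $1/s$ instead. This omits at most one survival factor of the other value. That factor belongs to a step $s\ge2$, so it is at least $1/2$. ∎

**Lemma 8.** *For $1\le x\le x_{\max}$, a sample from $P^{(x)}$ satisfies the following.*

*(a) $Ef=x-\frac{x(x-1)}{n}\ln\frac nx+O(x^2/n)$ and $E|f-Ef|=\Theta(\sqrt x)$.*

*(b) $E[f^2+(\operatorname{tr}W)^2]=O(x^2)$, $E\sum_iM_{ii}K_i=O(x)$, and $E\langle(M^\circ)^\top,M+W\rangle=O(1)$.*

*(c) With probability $1-o(1)$, we have $V\ge\frac15\ln n$ and, if $x\ge n^{1/4}$, also $U\ge\frac{x^2\ln n}{6n}$.*

*Proof.* Let $a_r=|Q_r\cap R_r|$. Given the past, step $r$ creates a fixed point with probability $\pi_r=\varphi_ra_r/r$. Lemma 7 gives
$$Ea_r\le\frac{r(r+x)}n,\qquad E[a_r(a_r-1)]\le\frac{2r^2(r+x)^2}{n^2}.\tag{7}$$
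Consequently,
$$E\pi_r\le\frac{Cx}{n},\qquad\|\pi_r\|_2\le\frac{Cx}n+\frac{Cx}{r\sqrt n}.\tag{8}$$

Write $a=a_r$. Distinguishing whether $i_r\in R_r$, we find
$$\begin{aligned}E[a_{r-1}\mid\text{past}]&=a-\frac ar-\frac ar\cdot\frac{a-1}{x+r-1}-\Big(1-\frac ar\Big)\frac ar\\&=a\frac{(r-1)^2}{r^2}+\frac{a(a-1)(x-1)}{r^2(x+r-1)}.\end{aligned}$$
So $a_r/r^2$ is a submartingale as $r$ decreases. Write its Doob decomposition as $a_r/r^2=1/n+A_r+N_r$, where $A_r\ge0$ and $N_r$ is a martingale with $N_n=0$.

Step $s\ge2$ changes $a_s$ by at most $2$, and it does so with probability at most $2a_s/s$. By (7), this step adds $O(x(s+x)/(n^2s^2))$ to the mean of $A$ and $O((s+x)/(ns^4))$ to the variance of $N$. Hence
$$EA_r\le\frac{Cx}{n^2}\Big(\ln\frac nr+\frac xr\Big),\qquad EN_r^2\le\frac{C(r+x)}{nr^3}.\tag{9}$$

(a) Let $\Gamma=\sum_r\pi_r=\sum_rr\varphi_r(1/n+A_r+N_r)$. A direct summation gives
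$$\sum_r\frac{r\varphi_r}n=x-\frac{x(x-1)}n\Big(\ln\frac nx+O(1)\Big).$$
From $r\varphi_r\le2rx/(r+x)$ and (9), we get
$$\sum_rr\varphi_rEA_r=O\Big(\frac{x^2}n\Big),\qquad\sum_rr\varphi_r\|N_r\|_2=O\Big(\frac{x\ln n}{\sqrt n}\Big).$$
This proves the formula for $Ef=E\Gamma$. Since $x\le x_{\max}$, it also shows that $E|\Gamma-E\Gamma|=o(\sqrt x)$.

The variable $D=f-\Gamma$ is a sum of martingale differences. By (8),
$$ED^2=Ef-\sum_rE\pi_r^2=(1-o(1))x,\qquad\|\Gamma\|_2=O(x).$$
Rosenthal's inequality gives $ED^4=O(x^2)$. By Hölder's inequality, $(ED^2)^{3/2}/(ED^4)^{1/2}\le E|D|\le\|D\|_2$. Thus $E|D|=\Theta(\sqrt x)$, and (a) follows.

(b) The bounds on $D$ and $\Gamma$ give $Ef^2=O(x^2)$. If $i_r$ is revealed before $j_r$, then $f-\operatorname{tr}W$ is a sum of martingale differences of total variance at most $Ef$. So $E(\operatorname{tr}W)^2=O(x^2)$.

If $i$ becomes a fixed point in step $r$, then $K_i\le1+\ln(n/r)$. Summing with (8) proves the second claim.

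For the third claim, let the positions $i\ne l$ be filled in steps $s$ and $r$. Note that $W_{li}\le\mathbf 1[i\in R_r]/r$. By Lemma 7, both $M_{il}M_{li}$ and $M_{il}W_{li}$ have conditional mean at most $2(1+x/s)(1+x/r)/n^2$. Averaging over $s\ne r$ and summing over $i\ne l$ gives $O((1+x(\ln n)/n)^2)=O(1)$.

(c) Each step $r$ that creates no fixed point contributes at least $1/(x+r-1)$ to $V$. Hence $V\ge\ln(n/(x+f))$. By Markov's inequality, $f\le n^{3/4}$ with probability $1-o(1)$. This proves the bound on $V$.

Now let $x\ge n^{1/4}$, and count only the contributions to $U$ from steps $r\ge r_0=\lceil n^{4/5}\rceil$. Their conditional means sum to at least $\sum_{r\ge r_0}r\varphi_r^2(1/n+N_r)$. We have
$$\sum_{r\ge r_0}\frac{r\varphi_r^2}n=(1+o(1))\frac{x^2\ln n}{5n},\qquad\sum_{r\ge r_0}r\varphi_r^2\|N_r\|_2=O\Big(\frac{x^2}{r_0\sqrt n}\Big)=o\Big(\frac{x^2}n\Big).$$
The contributions differ from their conditional means by a martingale of variance at most
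$$\sum_{r\ge r_0}\varphi_r^2E\pi_r=O\Big(\frac{x^3}{nr_0}\Big)=o\Big(\frac{x^4}{n^2}\Big).$$
Chebyshev's inequality completes the proof. ∎

### 7.2 Nearly Symmetric Models

Let $\mathcal V_+$ and $\mathcal V_-$ be the spaces of symmetric and of antisymmetric matrices with zero diagonal and zero row sums. Let $\Pi_\pm$ be the orthogonal projections onto them.

These projections are explicit. Let $B^\circ$ be $B$ with its diagonal set to zero, and let $s_i$ be the row sums of $(B^\circ\pm (B^\circ)^\top)/2$. For $i\ne j$,
$$(\Pi_\pm B)_{ij}=\frac{B_{ij}\pm B_{ji}}2-(g_i\pm g_j),\tag{10}$$
where $g_i=\big(s_i-\frac{\sum_ks_k}{2(n-1)}\big)/(n-2)$ for $\Pi_+$ and $g_i=s_i/n$ for $\Pi_-$. In particular, $\|\Pi_\pm B\|\le C\|B^\circ\|$. We also write $\Delta(B)_i=B_{ii}-\operatorname{tr}B/n$.

Let $P$ be doubly stochastic with $0<\operatorname{tr}P<n$. Its *parameter* is the number $x$ with $\operatorname{tr}P^{(x)}=\operatorname{tr}P$. With $p,b$ the entries of $P^{(x)}$, define
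$$h=\frac{\Delta(P)}p,\qquad\theta^\pm=\frac{\Pi_\pm P}b,\qquad\operatorname{dev}(P)=\max\{\|h\|,\|\theta^+\|,\|\theta^-\|\}.$$
Put $\beta=x/(n-2)$, $\theta^0_{ii}=h_i$, and $\theta^0_{ij}=-\beta(h_i+h_j)$ for $i\neq j$. Then
$$P_{ij}=P^{(x)}_{ij}(1+\theta_{ij}),\qquad\theta=\theta^0+\theta^++\theta^-.\tag{11}$$
Indeed, the matrix with entries $P^{(x)}_{ij}(1+\theta^0_{ij})$ is orthogonal to $\mathcal V_\pm$, and it has the same diagonal, row sums, and column sums as $P$.

Let $\Phi(P)$ be the expected average of the $\mu$ selected permutation matrices when sampling from $P$.

**Lemma 9.** *Let $P$ have parameter $x\in[1,x_{\max}]$, and let $\eta=\operatorname{dev}(P)\le n^{-2}$. Then:*

*(a) $\operatorname{tr}\Phi(P)-\operatorname{tr}P=G-\frac{x(x-1)}n\ln\frac nx$, where $c\sqrt x\le G\le C\sqrt x$.*

*(b) $\operatorname{dev}(\Phi(P))\le k\eta+Cn^2\eta^2$, where $k=1-1/n$ if $x\ge n^{1/4}$, and $k=1+n^{-1/2}$ otherwise.*

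*Proof.* By (11), $\|\theta\|\le3\eta$. The ratio of the probabilities of a history under $P$ and under $P^{(x)}$ is
$$\prod_r\frac{1+\theta_{i_rj_r}}{1+\sum_jW_{i_rj}\theta_{i_rj}}=1+\langle\theta,M-W\rangle+O(n^2\eta^2)=1+O(1/n).\tag{12}$$
Let $w(y)$ be $\lambda/\mu$ times the probability that a sample of fitness $y$ is selected when the other samples come from $P$. Then $0\le w\le\Lambda$, $E_Pw(f)=1$, and $\Phi(P)=E_P[w(f)M]$.

(a) Let $f'$ be the fitness of an independent sample. By (12) and Lemma 8(a), $E_P|f-f'|=\Theta(\sqrt x)$, and the formula for $Ef$ also holds under $P$.

The gain from selection is
$$\operatorname{tr}\Phi(P)-E_Pf=E_P[w(f)(f-E_Pf)]\le\Lambda E_P|f-f'|.$$
The best $\mu$ samples have at least the total fitness of the winners of $\mu$ disjoint pairs. So the gain is at least $\frac12E_P|f-f'|$. Since $\operatorname{tr}P=x+O(x^2/n)$ and $x^2/n=o(\sqrt x)$, claim (a) follows.

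(b) Put $\hat p=\operatorname{tr}\Phi(P)/n$ and $\hat b=(1-\hat p)/(n-1)$. By (a), $n\hat p=\Theta(x)$.

Keep the function $w$ fixed, and define $\nu[Y]=E_{P^{(x)}}[w(f)Y]$. This measure is invariant under relabeling positions and values by the same permutation. It has total mass $1+o(1)$ and density at most $\Lambda$. Thus the upper bounds of Lemma 8(b) hold for $\nu$, and the exceptional events of Lemma 8(c) have $\nu$-measure $o(1)$. By (12),
$$\Phi(P)_{ij}=(1+O(n^2\eta^2))\,\nu[M]_{ij}+(L\theta)_{ij},\qquad L\theta=\nu\big[M\langle\theta,M-W\rangle\big].\tag{13}$$

The linear map $L$ commutes with relabeling. The spaces $\{h:\sum_ih_i=0\}$, $\mathcal V_+$, and $\mathcal V_-$ are the absolutely irreducible representations of the symmetric group for the partitions $(n-1,1)$, $(n-2,2)$, and $(n-2,1,1)$; see [18]. They are nontrivial and pairwise non-isomorphic. Their dimensions are $n-1$, $n(n-3)/2$, and $(n-1)(n-2)/2$.

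By Schur's lemma, the diagonal entries of $L\theta$ sum to zero, and so do its off-diagonal entries. Moreover, there are scalars $m_0,m_+,m_-$ with
$$\Delta(L\theta)=m_0h,\qquad\Pi_\pm L\theta=m_\pm\theta^\pm.$$
In particular, $\nu[M]$ has constant diagonal entries $(1+O(n^{-2}))\hat p$ and constant off-diagonal entries $(1+O(n^{-2}))\hat b$. It is annihilated by $\Delta$ and $\Pi_\pm$. By (13), it remains to prove $|m_\pm|\le k\hat b$ and $|m_0|\le k\hat p$. We compute these scalars by taking traces.

*The scalars $m_\pm$.* We have $m_\pm\dim\mathcal V_\pm=\nu[\langle\Pi_\pm M,M-W\rangle]$. For $B=M$, the numbers $g_i$ in (10) are $O(1/n)$. The absolute entries of $M-W$ sum to at most $2n$. Hence
$$2\langle\Pi_\pm M,M-W\rangle=(n-f)-V\pm\langle(M^\circ)^\top,M-W\rangle+O(1).$$
Always $V\le1+\ln n$, and Lemma 8(c) gives $\nu[V]=\Theta(\ln n)$. Using Lemma 8(b), we obtain
$$n(n-1)m_\pm=\nu[n-f]-\nu[V]+O(1).$$
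Therefore $m_\pm/\hat b=1-\Theta((\ln n)/n)$, which lies in $[0,1-1/n]$.

*The scalar $m_0$.* The rows of $M-W$ sum to zero, and its column $j$ sums to $1-K_j$. So $\langle\theta^0,M-W\rangle=\sum_ih_iF_i$, where
$$F_i=(1+2\beta)(M_{ii}-W_{ii})-\beta(1-K_i).$$
Taking the trace and using $\sum_iK_i=n$, we get
$$\begin{aligned}(n-1)m_0&=\nu\Big[\sum_i\Big(M_{ii}-\frac fn\Big)F_i\Big]\\&=\nu\Big[(1+2\beta)\Big(f-U-\frac{f(f-\operatorname{tr}W)}n\Big)-\beta f+\beta\sum_iM_{ii}K_i\Big].\end{aligned}$$
By Lemma 8(b), $\beta=O(x/n)$, and $0\le U\le f$, this yields $nm_0=\nu[f]-\nu[U]+O(x^2/n)$. Hence
$$\frac{m_0}{\hat p}=1-\frac{\nu[U]}{\nu[f]}+O\Big(\frac xn\Big).$$
This is always at least $-o(1)$. For $x<n^{1/4}$, it is at most $1+n^{-1/2}$. For $x\ge n^{1/4}$, Lemma 8(c) gives $\nu[U]/\nu[f]\ge cx(\ln n)/n$, so it is at most $1-1/n$. ∎

### 7.3 The Runtime

We are now ready to analyze the stochastic algorithm.

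**Theorem 10.** *For every $\Lambda\ge2$ there are $c,C>0$ such that the following holds for all large $n$. Run the node histogram EDA on Ham with $2\mu\le\lambda\le\Lambda\mu$ and $\rho\in(0,1]$. Assume that $\mu\ge n^{11}$ or $\mu/\rho\ge n^{18}$. Then, with probability at least $1-e^{-cn}$:*

*(a) $\operatorname{tr}P_t\le C(n/\ln n)^{2/3}$ for all $t\le e^{cn}$.*

*(b) $\operatorname{tr}P_t\ge c(n/\ln n)^{2/3}$ for all $t$ with $C(n/\ln n)^{1/3}/\rho\le t\le e^{cn}$.*

*(c) Each of the first $e^{cn}$ samples has fitness less than $n/\ln n$.*

*Proof.* Put $\eta_0=c_1n^{-3}$ and $\zeta=c_2n^{-5}$, where first $c_1$ and then $c_2$ are chosen small. Call an update $P'=(1-\rho)P+\rho\tilde P$ *accurate* if $\tilde P$ is doubly stochastic and $\|\tilde P-\Phi(P)\|\le\zeta$.

*Accurate updates keep the model trapped.* Suppose that $\operatorname{dev}(P)\le\eta_0$ and that $P$ has parameter $x\ge1$. By Lemma 9(a), there are constants $0<c_3<C_3$ such that an accurate update

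- increases the trace by at least $c\rho\sqrt x$ if $x\le c_3x^*$,
- decreases the trace if $C_3x^*\le x\le2C_3x^*$, and
- changes the trace by $O(\rho\sqrt x)$ whenever $x\le2C_3x^*$.

The average diagonal entry and the average off-diagonal entry of $\Phi(P)$ are $\Omega(1/n)$. So Lemma 9(b) and the choice of $c_1,c_2$ give
$$\operatorname{dev}(\tilde P)\le k\operatorname{dev}(P)+Cn^2\eta_0^2+Cn\zeta\le k\operatorname{dev}(P)+\frac{\eta_0}{2n}.\tag{14}$$
Each of $h,\theta^+,\theta^-$ for $P'$ is a convex combination of the corresponding objects for $P$ and $\tilde P$, and the weight of the latter is $O(\rho)$.

Initially, $x=1$ and the deviation is zero. While $x<n^{1/4}$, each update increases the deviation by $O(\rho\eta_0n^{-1/2})$ by (14). This period lasts $O(n^{1/4}/\rho)$ updates, so inductively the deviation remains $o(\eta_0)$.

Once $x\ge n^{1/4}$, inequality (14) shows that $\operatorname{dev}(P)\le\eta_0$ implies $\operatorname{dev}(P')\le\eta_0$. The three properties of the trace keep $x$ in $[n^{1/4},2C_3x^*]$. They also show that $x$ reaches $c_3x^*$ within $O(\sqrt{x^*}/\rho)$ updates and then stays above $c_3x^*/2$. Thus (a) and (b) hold as long as all updates are accurate.

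*Large $\mu$.* Replacing one sample and its key exchanges at most one selected permutation. This changes each entry of the selected average by at most $1/\mu$. By the bounded differences inequality, an update is inaccurate with conditional probability at most
$$2n^2\exp(-2\zeta^2\mu/\Lambda).$$
For $\mu=\Omega(n^{11})$, this is $e^{-\Omega(n)}$. A union bound over $e^{cn}$ iterations proves (a) and (b).

*Small $\rho$.* Assume $\mu/\rho\ge n^{18}$, and put $\alpha=c_4n^{-7}$ with a small constant $c_4$. If $\rho>\alpha/2$, the previous case applies. Otherwise, group the iterations into blocks of length $\ell=\lfloor\alpha/\rho\rfloor$.

A block acts as a single update with learning rate $1-(1-\rho)^\ell=\Theta(\rho\ell)$. Its matrix $\tilde P$ is a convex combination of the $\ell$ selected averages, with fixed weights of at most $2/\ell$.

Suppose that all earlier blocks were accurate. Then all frequencies are $\Omega(1/n)$ at the start of the block, and they change by at most $\alpha$ during it. The probability of each history therefore changes by a factor $1+O(n^2\alpha)$. Coupling the $\lambda$ samples shows that each entry of $\Phi$ changes by $O(\Lambda n^2\alpha)$, which is at most $\zeta/2$ for small $c_4$.

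Apply the bounded differences inequality conditionally in each iteration of the block. The block is inaccurate with probability at most
$$2n^2\exp(-c\zeta^2\mu\ell)=e^{-\Omega(n)}.$$
The trace changes by at most $n\alpha$ within a block, so (a) and (b) follow as before.

*The samples.* As long as all earlier updates or blocks are accurate, each history has at most twice its probability under some $P^{(x)}$ with $1\le x\le2C_3x^*$. Under $P^{(x)}$, step $r$ creates a fixed point with conditional probability at most $\varphi_r$, and $\sum_r\varphi_r\le x(1+\ln n)$. For $y=\lceil n/\ln n\rceil$, a union bound over sets of $y$ steps gives
$$\Pr[f\ge y]\le2\Big(\frac{ex(1+\ln n)}{y}\Big)^y\le2n^{-y/4}\le2e^{-n/4}.$$
A union bound over the samples proves (c). ∎

## 8 Discussion

For bit strings, the bounds of Doerr and Zheng tie the population size to the intended length of the run. For the node histogram EDA on a plateau, this dependence becomes logarithmic. By Theorem 4, the choice $\mu/\rho=\Theta(n^2(1+\ln T/\ln n))$, with a suitable constant, keeps the model nearly uniform for $T$ iterations with high probability.

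This protection has a cost. With a constant selection ratio, the gain from selection on Ham is $O(\sqrt x)$ for every population size, and the loss from sampling does not depend on the population at all. In the range of Theorem 10, neither a larger population nor a smaller learning rate helps. Schemes that only adjust these parameters, such as restarts with growing populations [6], do not remove the cause of the failure.

The proof also shows that the failure lies in sampling. During stagnation, each correct frequency exceeds every wrong one by a factor of $\Theta((n/\ln n)^{2/3})$. Evaluating a maximum-weight assignment of the model would therefore find the optimum of Ham at once. Samplers that reproduce the frequencies exactly, such as those based on a Birkhoff decomposition [12], are another natural option, though we have not analyzed them.

Our results have several limits. Theorems 4 and 6 concern constant functions and a sufficiently small $\delta$, so they do not describe the model after it leaves the middle range. Theorem 10 is asymptotic, and its exponents $11$ and $18$ come from crude error estimates. We do not know whether the failure already begins at $\mu/\rho$ of order $n^2$. Margins, elitism, unbounded selection ratios, and edge histogram models also remain open.

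## References

[1] B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation* 24, 2020. arXiv:1910.14389.

[2] T. Friedrich, T. Kötzing, and M. S. Krejca. EDAs cannot be balanced and stable. *GECCO*, 2016.

[3] J. L. Shapiro. Scaling of probability-based optimization algorithms. *NIPS*, 2002.

[4] B. Doerr and M. Dufay. General univariate estimation-of-distribution algorithms. *PPSN*, 2022. arXiv:2206.11198.

[5] F. Ben Jedidia, B. Doerr, and M. S. Krejca. Estimation-of-distribution algorithms for multi-valued decision variables. arXiv:2302.14420, 2023.

[6] W. Zheng and B. Doerr. From understanding genetic drift to a smart-restart mechanism for estimation-of-distribution algorithms. *Journal of Machine Learning Research* 24, 2023. arXiv:2206.09090.

[7] B. Doerr and M. S. Krejca. Significance-based estimation-of-distribution algorithms. *IEEE Transactions on Evolutionary Computation* 24, 2020. arXiv:1807.03495.

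[8] S. Tsutsui. Node histogram vs. edge histogram: A comparison of probabilistic model-building genetic algorithms in permutation domains. *IEEE CEC*, 2006.

[9] T. Stützle and H. H. Hoos. MAX-MIN ant system. *Future Generation Computer Systems* 16, 2000.

[10] D. Merkle and M. Middendorf. Modeling the dynamics of ant colony optimization. *Evolutionary Computation* 10, 2002.

[11] C. Blum and M. Dorigo. Search bias in ant colony optimization: On the role of competition-balanced systems. *IEEE Transactions on Evolutionary Computation* 9, 2005.

[12] V. Santucci and J. Ceberio. Doubly stochastic matrix models for estimation of distribution algorithms. *GECCO*, 2023.

[13] T. Kötzing, F. Neumann, H. Röglin, and C. Witt. Theoretical analysis of two ACO approaches for the traveling salesman problem. *Swarm Intelligence* 6, 2012.

[14] Z. Wu, R. H. Möhring, and J. Lai. Stochastic runtime analysis of a cross-entropy algorithm for traveling salesman problems. *Theoretical Computer Science* 724, 2018.

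[15] J. Scharnow, K. Tinnefeld, and I. Wegener. The analysis of evolutionary algorithms on sorting and shortest paths problems. *Journal of Mathematical Modelling and Algorithms* 3, 2004.

[16] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

[17] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[18] P. Diaconis. *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.
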